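# The I/O Complexity of Attention Backward Passes Beyond Standard Multiplication and Score Recomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing I/O lower bounds for the attention backward pass assume that the algorithm recomputes every query–key score. We prove lower bounds without this assumption, over exact real arithmetic. Programs may use arbitrary arithmetic, cancellation and recomputation, and may read arbitrary analytic data saved by the forward pass. We impose one condition, *alignment*, on the quantities that are exponentiated.

For sequence length $n$, head dimension $d$, cache size $M$ and $O(nd)$ saved words, we prove the bound $\Omega(nd+\min\{n^2,n^2d^2/M\})$. We match it for $M\ge d^2$, and for $M\ge d^\varepsilon$ on long sequences. The latter improves the small-cache cost of standard multiplication by a factor $d/\sqrt M$. For $M\ge d^3$ and long sequences, we determine the whole tradeoff between saved words and I/O. It has a threshold at $nd^2$ words, where the cost becomes linear in $n$. In several parameter ranges our tight bounds hold without alignment.

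## 1 Introduction

Training a Large Language Model on long contexts requires differentiating attention, and data movement between a small cache and a large memory is a major part of that cost. FlashAttention [DFE+22] limits this movement by saving $O(nd)$ words in the forward pass and rebuilding the attention matrix in the backward pass.

Li, Liang, Shi, Song, Yue and Zhang [LLS+24] analyzed the backward pass under standard matrix multiplication. Their main theorem gives the I/O complexity
$$\Theta\Big(\min\Big\{\frac{n^2d^2+nd^3}{M},\ \frac{n^2d+nd^2}{\sqrt M}\Big\}\Big).$$
Their lower bound charges the algorithm for forming the score matrix. The required output, however, is only a $d\times d$ gradient. An algorithm could multiply matrices differently, avoid forming scores, or have the forward pass save something more useful. We therefore ask:

> *How much I/O does the gradient require when the algorithm chooses both its intermediate values and its saved data?*

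### 1.1 Our Contributions

Our programs use $+,-,\times,\div,\exp,\log$ and receive $S$ *saved words*, which are arbitrary analytic functions of the forward inputs. Alignment (Definition 3.2) constrains only the arguments of $\exp$ and the results of $\log$. It holds whenever these are everywhere analytic functions of the $n^2d$ elementary query–key products. This covers FlashAttention and the algorithms of [LLS+24], with any matrix multiplication algorithm in place of the standard one.

Throughout, $n\ge\max\{d,2\}$, $M\ge3$, and
$$\Phi:=\min\{n^2,\ n^2d^2/M\}.$$
We fix $\varepsilon>0$ and an integer $\kappa\ge1$. Hidden constants depend only on these two numbers.

**Theorem 1.1 (Main result).** *Let $S\le\min\{\kappa nd,\ nd^2/2\}$. Every aligned program for the attention gradient uses $\Omega(nd+\Phi)$ I/Os. If $M\ge d^2$, or if $M\ge d^\varepsilon$ and $n\ge d^{11}$, the optimal cost of an aligned program is*
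$$\Theta\Big(nd+\min\Big\{n^2,\frac{n^2d^2}{M}\Big\}\Big).$$

Saving more words eventually changes the answer.

**Theorem 1.2 (Arbitrary saved data).** *Let $n\ge8d^3$. The optimal cost of an aligned program is*

1. *$\Theta\big(nd+\min\{nd^2,\Phi\}+(1-\frac{S}{nd^2})\Phi\big)$ for $0\le S\le nd^2$ and $M\ge d^3$;*
2. *$\Theta(nd+\min\{nd^2,\Phi\})$ for every $S\ge nd^2$ and every $M$.*

Thus, for $d^3\le M\le n$, no choice of $nd^2/2$ saved words improves on FlashAttention by more than a constant factor. Twice as many words gain a factor $\Theta(n/M)$, and further words gain only a constant.

**Theorem 1.3 (Unrestricted programs).** *The following bounds on the optimal cost hold over all programs, aligned or not.*

1. *If $S\le\min\{\kappa nd,nd^2/2\}$, $n\ge2d$ and $M\ge nd/\sqrt{\log_2(n/d)}$, the cost is $\Theta(nd+n^2d^2/M)$.*
2. *If $S\ge nd^2$, $n\ge8d^3$, and either $M\le n/d^2$ or $d^2\le\log_2n$, the cost is $\Theta(nd+\min\{nd^2,\Phi\})$.*

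The table compares the results for $n\ge8d^{11}$ and $M\le nd$.

| Setting | [LLS+24]: standard multiplication, scores recomputed | This paper: all aligned programs |
|---|---|---|
| $M\ge d^2$, $S$ as in Theorem 1.1 | $\Theta(n^2d^2/M)$ | $\Theta(n^2d^2/M)$ |
| $d^\varepsilon\le M\le d^2$, same $S$ | $\Theta(n^2d/\sqrt M)$ | $\Theta(n^2)$ |
| $M\ge d^3$, $S=nd^2/2$ | not covered | $\Theta(n^2d^2/M)$ |
| Any $M$, $S\ge nd^2$ | not covered | $\Theta(\min\{nd^2,n^2d^2/M\})$ |

## 2 Related Work

**I/O Complexity of Attention.** Cutting an execution into segments of $M$ I/Os goes back to Hong and Kung [HK81]. Saha and Ye [SY24] proved tight forward bounds for standard multiplication and related the small-cache case to rectangular multiplication. Over large finite fields, they also proved an $\Omega(\Phi)$ bound for any algorithm that explicitly computes every score. That is the closest predecessor of our lower bound.

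Bentley, Chen, Chowdhury and Gregory [BCCG26] give cache-oblivious algorithms for both passes, optimal among algorithms that use classical dot products. Givans, Crawshaw and Liu [GCL26] treat second derivatives under score recomputation, and note that their lower bound does not cover nonlinear checkpoints. Papp, Sobczyk and Zouzias [PSZ26] study approximate attention.

**Algebraic Lower Bounds.** Saha, Xu, Ye and Yu [SXYY26] bound the size of circuits with $\exp$ and $\log$ gates for transformers. They apply reverse differentiation [BS83] to perturbed scores. Their perturbations are supplied by the inputs, using head dimension $\Theta(n)$. We obtain ours for every $d$ from a theorem of Ax [Ax71]; see Kirby [Kir10] for related uses of derivations. Bounding communication by the rank of mixed derivatives is an idea of Abelson [Abe80]. We also use Naslund's partition rank argument [Nas20], which extends Tao's slice rank argument.

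**Thin Matrix Products.** Our small-cache algorithm uses powers of Schönhage's identity [Sch81], following Coppersmith [Cop82] and Alman and Vassilevska Williams [AV26]. That construction is theirs. We choose its size to fit the cache and analyze the I/O.

## 3 Preliminary

### 3.1 Key Concept of Attention

We use the problem of [LLS+24]. The forward inputs are $A_1,A_2,A_3\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$. Put $Q=A_1X$, $K=A_2$, $V=A_3Y$, and
$$s_{ij}=\sum_{a=1}^dQ_{ia}K_{ja},\qquad z_{ij}=e^{s_{ij}},\qquad l_i=\sum_jz_{ij},\qquad f_{ij}=z_{ij}/l_i,\qquad O=fV.$$
The $s_{ij}$ are the *scores*. Given an upstream gradient $\mathrm dO\in\mathbb R^{n\times d}$, let
$$q=\mathrm dO\,V^\top,\qquad p=f\circ q-\operatorname{diag}((f\circ q)\mathbf 1)f.$$
The backward pass must output $g=A_1^\top pK$, the gradient with respect to $X$.

Define the means and covariances
$$\mu_{ia}=\sum_jf_{ij}K_{ja},\qquad C_i[a,c]=\sum_jf_{ij}K_{ja}V_{jc}-\mu_{ia}O_{ic}.$$
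Expanding $p$ gives the familiar covariance form of the softmax derivative:
$$(pK)_{ia}=\sum_cC_i[a,c]\,\mathrm dO_{ic},\qquad \frac{\partial g_{1a}}{\partial\,\mathrm dO_{ic}}=(A_1)_{i1}\,C_i[a,c].\tag{1}$$

### 3.2 I/O Complexity

**Definition 3.1 (Program).** A program is a finite sequence of loads, stores, deletions and compute instructions. A compute instruction places in the cache either a real constant or the result of applying one of $+,-,\times,\div,\exp,\log$ to cached words. The cache starts empty and holds at most $M$ real numbers.

Memory initially holds the inputs and $S$ saved words. These are real-analytic functions of $(A_1,A_2,A_3,X,Y)$, supplied at no cost. The program is *correct* if, on some open ball $U$ of inputs, all its operations are defined and it leaves $g$ in memory. Its *cost* $T$ is the number of loads and stores.

This is the red-blue pebble game with the graph chosen by the algorithm. Our algorithms are correct on all inputs. Our lower bounds need only a ball, so they also apply to the execution traces of programs with comparisons: such a program follows a single trace on some ball [LM26, proof of Theorem 3.3].

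**Definition 3.2 (Alignment).** An *exponent* of a program is an argument of $\exp$ or a result of $\log$. The program is *aligned* if the following holds after freezing $A_3,X,Y,\mathrm dO$ at some point of $U$ with $X$ invertible. Every exponent extends to a real-analytic function on the whole $(Q,K)$-space, and its Taylor series at $0$ contains no monomial $Q_{ia}K_{jb}$ with $a\ne b$.

Higher-order Taylor terms are unrestricted, as are all values other than exponents. Linear combinations of scores, partial scores and their log-sum-exps all qualify. The proof is unchanged if the definition uses $A_1W_Q$ and $A_2W_K$ for another factorization $X=W_QW_K^\top$.

An aligned program need not form any score. For example, it can write $z_{ij}=x_jy_j$ by exponentiating the two halves of each dot product separately. It can then sum with Winograd's identity
$$x_1y_1+x_2y_2=(x_1+y_2)(x_2+y_1)-x_1x_2-y_1y_2,$$
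so that neither $s_{ij}$ nor $z_{ij}$ appears.

## 4 Main Results

### 4.1 Large Cache

**Theorem 4.1 (Large cache upper bound).** *For $M\ge d^2$ and $0\le S\le nd^2$, there is an aligned program of cost*
$$O\Big(nd+\min\{nd^2,\Phi\}+\Big(1-\frac S{nd^2}\Big)\Phi\Big).$$
*For $S=nd^2$ and any $M\ge3$, there is one of cost $O(nd^2)$.*

### 4.2 Small Cache

**Theorem 4.2 (Small cache upper bound).** *For $d^\varepsilon\le M\le d^2$ and $n\ge d^{11}$, there is an aligned program of cost $O(n^2)$ with no saved words.*

### 4.3 Lower Bound for All Cache Sizes

**Theorem 4.3 (Lower bound).** *Every correct program has $T\ge nd$. If it is aligned, then for every integer $k$ with $1\le k\le d$ and $n\ge8kd$,*
$$T\ \ge\ \Big(1-\frac{\min\{S,T\}}{knd}\Big)\frac{n^2}{144\,(k+M/d^2)}.$$

*Proof of Theorem 1.1.* Take $k=\min\{d,2\kappa\}$, so that $S\le knd/2$. If $n\ge8kd$, Theorem 4.3 gives $T=\Omega(\Phi)$. Otherwise $\Phi\le n^2\le16\kappa nd\le16\kappa T$. Theorems 4.1 and 4.2 give the upper bounds. ∎

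*Proof of Theorem 1.2.* Take $k=d$. Either $T>nd^2/2$, or Theorem 4.3 gives
$$T\ge\frac1{576}\min\{n^2/d,\ n^2d^2/M\}.$$
Since $n^2/d\ge nd^2$, we get $T=\Omega(\min\{nd^2,\Phi\})$ for all $S$ and $M$. When $M\ge d^3$, the same theorem gives $T\ge(1-\frac S{nd^2})\Phi/288$.

The upper bounds follow from Theorem 4.1. For part 2, note that $\Phi<nd^2$ implies $M>n\ge d^2$. ∎

## 5 Technical Overview

**Upper Bound of Small Cache.** We use a multiplication rule with $O(N^2)$ products for $N^2$ outputs, chosen as large as the cache allows. One application divides the inner dimension by $M^{\Omega(1)}$ and increases the amount of data by a constant factor. Hence $O(1/\varepsilon)$ levels suffice.

**Upper Bound of Large Cache.** By (1), saving $C_i$ removes the need to scan the keys for query $i$. The remaining queries are handled by tiling.

**Lower Bound.** The $n^2$ scores depend on only $O(nd)$ variables, so ordinary derivatives cannot vary them independently. Ax's theorem supplies field derivations that fix all inputs and still vary the $z_{ij}$ independently.

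We color the segments of an execution with $r$ colors. For each color, we take a derivation that leaves the exponential gates of that color unperturbed. No segment is then perturbed by all $r$ derivations. Apart from the saved words, the mixed $r$-th derivative must therefore factor through words passed between segments, which bounds its partition rank. Computing the same derivative from (1) gives a diagonal tensor with $\Omega(n^2)$ nonzero entries.

This argument applies to every program. Alignment is used only to find a good coloring with $r=2$.

## 6 Conclusion

The large-cache bound of [LLS+24] holds for all aligned programs, whether or not they form the scores. Outside the model of that paper, its small-cache cost drops to $\Theta(n^2)$ on long sequences, and $nd^2$ saved words make the backward cost linear in $n$.

We do not remove alignment outside the ranges of Theorem 1.3. The tradeoff is also not settled when $nd\ll S<nd^2$ and $M\ll d^3$. Our costs exclude the forward work needed to produce saved words, and the constants in Theorem 4.2 are too large for practical use.

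# Appendix

**Roadmap.** Section A collects three algebraic tools. Sections B and C prove the upper bounds. Section D proves Theorem 4.3, and Section E proves Theorem 1.3.

## A Preliminary

### A.1 Derivations

Let $F$ be the fraction field of the ring of real-analytic functions on the ball $U$. We use the following published result.

**Lemma A.1 ([Ax71, Theorem 3]).** *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Let $w_1,\dots,w_m$ be $\mathbb Q$-linearly independent modulo $C$. Let $y_1,\dots,y_m$ be nonzero, with $Dy_j=y_jDw_j$ for all $j$ and all $D\in\Delta$. Then*
$$\operatorname{trdeg}_C C(w,y)\ge m+\operatorname{rank}(Dw_j)_{D,j}.$$

**Lemma A.2.** *Let $\mathcal X$ be a finite set of analytic functions on $U$. Let $\gamma$ be a real linear functional on the span of $\mathcal X\cup\{1\}$ with $\gamma(1)=0$. There is an $\mathbb R$-derivation $D_\gamma$ of $F$ that kills every input coordinate and satisfies*
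$$D_\gamma e^w=e^w\big(D_\gamma w+\gamma(w)\big)\qquad(w\in\mathcal X).$$

*Proof.* Choose a maximal subset $w_1,\dots,w_m$ of $\mathcal X$ that is $\mathbb Q$-independent modulo $\mathbb R$. Let $E=\mathbb R(w_j,e^{w_j}:j\le m)$. In the module of differentials $\Omega_{E/\mathbb R}$, consider
$$\omega_j=e^{-w_j}\,d(e^{w_j})-dw_j.$$
Let $\Delta$ be the space of $\mathbb R$-derivations of $E$ annihilating every $\omega_j$. Its dimension is $\operatorname{trdeg}_{\mathbb R}E-\operatorname{rank}(\omega_j)$. A member of $\Delta$ is determined by its values on the $w_j$, so $\operatorname{rank}(Dw_j)=\dim\Delta$.

If $\Delta$ kills $y\in E$, then $dy$ lies in the span of the $\omega_j$. The ordinary partial derivatives, viewed as derivations $E\to F$, annihilate each $\omega_j$. They therefore kill $y$, so $y\in\mathbb R$. Lemma A.1 now gives $\operatorname{rank}(\omega_j)\ge m$.

Derivations extend along field extensions in characteristic zero, so the $\omega_j$ remain independent in $\Omega_{F/\mathbb R}$. Pairing with the partial derivatives shows that they stay independent when we add the differentials $dx$ of the input coordinates. Hence some $F$-linear functional on $\Omega_{F/\mathbb R}$ sends each $dx$ to $0$ and each $\omega_j$ to $\gamma(w_j)$. Let $D_\gamma$ be the corresponding derivation.

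Any other $w\in\mathcal X$ satisfies $bw=\sum_jb_jw_j+c$ with integers $b\ne0$, $b_j$ and a real $c$. Apply $D_\gamma$ to this relation and to $(e^w)^b=e^c\prod_j(e^{w_j})^{b_j}$. Comparing the results gives the formula for $w$. ∎

### A.2 Diagonal Tensors

Consider multilinear forms over $F$ in $r\ge2$ blocks of variables. A *split product* is a product of two multilinear forms on complementary nonempty sets of blocks. The next lemma is Naslund's argument [Nas20], allowing for a rank deficit in each block.

**Lemma A.3.** *Let $c_e\ne0$ for all $e$ in a finite set $\mathcal E$. For each $u\in[r]$, let $(\ell_{u,e})_{e\in\mathcal E}$ be linear forms in block $u$, of rank at least $|\mathcal E|-\delta_u$. If $\sum_ec_e\prod_u\ell_{u,e}$ is a sum of $m$ split products, then $m\ge|\mathcal E|-\sum_u\delta_u$.*

*Proof.* For $r=2$ this is Sylvester's rank inequality. Let $r>2$, and suppose $m'$ of the products have a factor involving block $r$ alone.

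On the common kernel of those factors, the forms $\ell_{r,e}$ have rank at least $|\mathcal E|-\delta_r-m'$. So at some point of the kernel they are nonzero on a set $\mathcal E'$ of at least that size. Substitute this point for block $r$.

We obtain a form of the same kind on $r-1$ blocks, indexed by $\mathcal E'$, with rank deficits at most $\delta_u$. It is a sum of $m-m'$ split products. Induction finishes the proof. ∎

### A.3 Gradient Rank

A vector space of functions has *gradient rank at most $\rho$* if, at every point, the gradients of its members span at most $\rho$ dimensions.

**Lemma A.4.** *Let $\mathcal W$ be a space of bilinear forms $w=\sum_{a=1}^dx_a^\top\Gamma_a(w)\,y_a$ in vectors $x_a,y_a\in\mathbb R^n$, with gradient rank at most $\rho$. There are $\rho_1,\dots,\rho_d\ge0$ with*
$$\sum_a\rho_a\le\rho,\qquad \dim\Gamma_a(\mathcal W)\le\rho+\rho_a^2\quad\text{for all }a.$$

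*Proof.* Put $\mathcal W_0=\mathcal W$. For $a=1,\dots,d$, choose $(x_a,y_a)$ to maximize the rank of the map
$$w\mapsto\big(\Gamma_a(w)y_a,\ \Gamma_a(w)^\top x_a\big)$$
on $\mathcal W_{a-1}$. Let $\rho_a$ be its rank and $\mathcal W_a$ its kernel. The sum $\sum_a\rho_a$ is the rank of the gradient map at the chosen point, so it is at most $\rho$. In particular, $\mathcal W_{a-1}$ has codimension at most $\rho$.

It remains to show that $\mathcal G=\Gamma_a(\mathcal W_{a-1})$ has dimension at most $\rho_a^2$. If several matrices in $\mathcal G$ have their first nonzero rows in different positions, their products with a generic vector $y$ are independent. So at most $\rho_a$ positions occur as first nonzero rows. A matrix in $\mathcal G$ is determined by its rows in these positions. Taking $x$ to be a unit vector shows that each row ranges over a space of dimension at most $\rho_a$. ∎

## B I/O Complexity Upper Bound for Small Cache

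We use two standard facts. Each arithmetic operation can be carried out with $O(1)$ I/Os. Square tiling multiplies an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix with
$$O\big(n_1n_2n_3/\sqrt M+n_1n_2+n_2n_3+n_1n_3\big)$$
I/Os.

### B.1 A Thin Multiplication Rule

**Lemma B.1 (after [Sch81, Cop82, AV26]).** *Let $m\ge1$ and $P=4^m$. For some integer $N$ with $P\le N\le P^{10}$, the trilinear form*
$$\sum_{i,j\in[N]}\sum_{a\in[P]}x_{ia}y_{ja}\zeta_{ij}$$
*is a sum of $R\le40N^2$ products, each consisting of one linear form in $x$, one in $y$ and one in $\zeta$.*

*Proof.* Take variables $\alpha_{uv},\beta_{uv}$ for $u,v\le2$. Extend them to $3\times3$ arrays by
$$\alpha_{u3}=0,\quad\alpha_{3v}=-\alpha_{1v}-\alpha_{2v},\qquad\beta_{3v}=0,\quad\beta_{u3}=-\beta_{u1}-\beta_{u2}.$$
The columns of $\alpha$ and the rows of $\beta$ sum to zero. This gives Schönhage's ten-product identity:
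$$\begin{aligned}&\sum_{u,v\le3}(x_u+\alpha_{uv})(y_v+\beta_{uv})(\zeta_{uv}+\zeta_0)-\Big(\sum_ux_u\Big)\Big(\sum_vy_v\Big)\zeta_0\\&\quad=\sum_{u,v\le3}x_uy_v\zeta_{uv}+\zeta_0\sum_{u,v\le2}\alpha_{uv}\beta_{uv}+\sum_{u,v\le3}(x_u\beta_{uv}+\alpha_{uv}y_v+\alpha_{uv}\beta_{uv})\zeta_{uv}.\end{aligned}$$

Call the variables $\alpha_{uv},\beta_{uv},\zeta_0$ *inner*. Take the $11m$-th tensor power, whose variables are strings of length $11m$. Set to zero every string that does not have exactly $m$ inner letters.

In a surviving monomial on the right, each position carrying $\zeta_0$ has inner letters in both other strings. This uses up all inner letters, so every remaining position carries $x_uy_v\zeta_{uv}$. The right side is therefore a direct sum of $B=\binom{11m}{m}$ matrix products of shape $3^{10m}\times4^m\times3^{10m}$.

These suffice for the blocks of one $N\times P\times N$ product with $N=\lfloor\sqrt B\rfloor3^{10m}$. Since $B\le(11e)^m\le36^m$, we have $P\le N\le(6\cdot3^{10})^m\le P^{10}$.

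On the left, a term vanishes if it uses the tenth product in more than $m$ positions. Hence
$$R\le\sum_{j=0}^m\binom{11m}{j}9^{11m-j}.$$
For $1\le j\le m$, the ratio of term $j-1$ to term $j$ is $9j/(11m-j+1)<9/10$. So $R\le10B\cdot9^{10m}\le40N^2$. ∎

### B.2 Upper Bound for Attention Backward

**Lemma B.2.** *If $d^\varepsilon\le M\le d^2$ and $n\ge d^{11}$, then products of shapes $(n\times d)(d\times n)$ and $(n\times n)(n\times d)$ take $O(n^2)$ I/Os.*

*Proof.* If $M<50\cdot4^{20}$, then $d$ is bounded in terms of $\varepsilon$ and tiling suffices. Otherwise apply Lemma B.1 with the largest $m$ such that $50P^{20}\le M$. Then $P\le\sqrt M$ and $M\le P^{43}$.

Reading off the coefficients of $\zeta$ gives a bilinear rule for the first shape. Reading off those of $x$ gives one for the second. Both rules apply to matrix blocks.

Let $t\ge0$ be least with $d/P^t\le\sqrt M$. Then $P^t\le d$, so $t\le43/\varepsilon$ and $N^t\le d^{10}$. Pad $n$ and $d$ to multiples $n_0$ of $N^t$ and $d_0$ of $P^t$, which at most doubles them. Apply the rule recursively for $t$ levels.

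Level $j$ has $R^j$ subproblems with dimensions $n_j=n_0/N^j$ and $d_j=d_0/P^j$, where $d_j\le2d\le2n_j$. Linear combinations of blocks are formed one entry position at a time. Each position involves at most $N^2+R\le41P^{20}$ words, which fit in the cache with room for temporaries.

Splitting and recombining one subproblem thus costs $O(N^2n_{j+1}^2)=O(n_j^2)$. At the last level $d_t\le2\sqrt M$, so tiling costs $O(n_t^2)$ per subproblem. Since $R^jn_j^2\le40^jn_0^2$, the total is $O(40^tn^2)=O(n^2)$. ∎

*Proof of Theorem 4.2.* Proceed in four phases.

1. Compute $Q$ and $V$ with $O(nd^2)$ operations.
2. Compute $QK^\top$ and $q=\mathrm dO\,V^\top$ by Lemma B.2.
3. Compute $f$ and $p$ with $O(n^2)$ operations.
4. Compute $pK$ by Lemma B.2, and then $g=A_1^\top(pK)$ with $O(nd^2)$ operations.

Each phase costs $O(n^2)$ I/Os. The only exponents are the scores, so the program is aligned. ∎

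## C I/O Complexity Upper Bound for Large Cache

The following is the usual FlashAttention tiling, applied to a subset of the rows.

**Lemma C.1.** *If $M\ge d^2$, any $n'$ rows of $pK$ can be computed with $O(nd+n'nd^2/M)$ I/Os and no saved words.*

*Proof.* If $M<20d$, then $d$ and $M$ are bounded and direct evaluation suffices. Otherwise compute $Q$ and $V$ by tiling, at cost $O(nd)$.

Process the rows in groups of $\lfloor M/(10d)\rfloor$. For each row $i$ of a group, keep $Q_i$ and $\mathrm dO_i$ in the cache. In one scan of $K$ and $V$, accumulate
$$l_i=\sum_jz_{ij},\qquad b_i=\sum_jz_{ij}q_{ij},\qquad u_i=\sum_jz_{ij}K_j,\qquad v_i=\sum_jz_{ij}q_{ij}K_j.$$
This needs at most $6d$ words per row. Row $i$ of $pK$ is $v_i/l_i-b_iu_i/l_i^2$. There are $O(1+n'd/M)$ groups, each costing $O(nd)$. ∎

*Proof of Theorem 4.1.* Let $M\ge d^2$. Given $pK$, tiling computes $g$ at cost $O(nd)$. Lemma C.1 with $n'=n$ therefore gives total cost $O(nd+\Phi)$.

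Alternatively, save $C_i$ for $\lfloor S/d^2\rfloor$ rows. By (1), each of those rows of $pK$ takes $O(d^2)$ operations. At most $(1-\frac S{nd^2})n+1$ rows remain for Lemma C.1. The total cost is $O(nd^2+(1-\frac S{nd^2})\Phi)$. The better of these two programs gives the first claim, and both exponentiate only scores.

If all $C_i$ are saved, (1) yields $g$ in $O(nd^2)$ additions and multiplications. This proves the second claim. ∎

## D Lower Bound for Attention Backward Computation

### D.1 Segments

For $n\ge2$, the function $C_i[1,c]$ is not identically zero, as one sees at $X=0$. By (1), the program must load every entry of $\mathrm dO$. Hence $T\ge nd$.

If $M>nd$, then $n^2d^2/M<nd$, and all our lower bounds follow. We therefore assume $M\le nd\le T$ from now on. Cut the execution into $h=\lceil T/M\rceil$ consecutive segments with at most $M$ I/Os each. Then
$$hM\le2T.$$

A *node* is an input, a saved word or a compute instruction. A recomputation is a new node. We also write a node for its value in $F$.

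An *import* of segment $\tau$ is a node used as an operand in $\tau$ but not computed there. Every import is either cached when $\tau$ starts or loaded during $\tau$. So a segment has at most $2M$ imports.

Let $W_\tau$ be the real span of $1$ and the exponents of segment $\tau$. Near any point of $U$, every member of $W_\tau$ is an analytic function of the imports. The chain rule gives two facts:

- **(G)** $W_\tau$ has gradient rank at most $2M$.
- **(H)** At any point, the Hessians of members of $W_\tau$ span at most $2M+4M^2$ dimensions.

Let $\mathcal S$ be the real span of the scores. It has dimension $n^2$.

### D.2 The Coloring Lemma

This lemma does not assume alignment.

**Lemma D.1.** *Let $1\le k\le d$ and $n\ge8kd$. Color the segments with $r\ge2$ colors, some of which may be unused. Let $W^u$ be the span of $1$ and the spaces $W_\tau$ of color $u$, and put $\delta_u=\dim(\mathcal S\cap W^u)$. Then*
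$$\Big(1-\frac{\min\{S,T\}}{knd}\Big)\frac{n^2}{2}\ \le\ \sum_{u=1}^r\delta_u+10k\,2^rT.$$

*Proof.* Let $S'\le\min\{S,T\}$ be the number of distinct saved words that are loaded. We may assume $S'<knd$.

**Step 1: Perturbing the exponentials.** Put $\Lambda=\mathcal S+\sum_\tau W_\tau$. For each color $u$, choose a basis $(\gamma_{u,\nu})_\nu$ of the real functionals on $\Lambda$ that vanish on $W^u$. Introduce a block of variables $(t_{u,\nu})_\nu$, and set
$$\ell_u(w)=\sum_\nu\gamma_{u,\nu}(w)\,t_{u,\nu}.$$
The kernel of $\ell_u$ is $W^u$. So the forms $\ell_u(s_{ij})$ have rank $n^2-\delta_u$.

Let $\mathcal R$ be the quotient of $F[t]$ in which every product of two variables from the same block, including a square, is zero. It is the direct sum, over $I\subseteq[r]$, of the spaces of multilinear forms on the blocks in $I$. Elements with zero constant term are nilpotent. For such an element $\xi$, both $\exp(\xi)$ and $\log(1+\xi)$ are finite series.

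Apply Lemma A.2 with $\mathcal X$ consisting of all scores and exponents. Let the resulting derivations act on $\mathcal R$ coefficientwise, and define
$$\theta_u=\mathrm{id}+\sum_\nu t_{u,\nu}D_{\gamma_{u,\nu}},\qquad\Theta=\theta_1\circ\dots\circ\theta_r.$$
By the Leibniz rule and the relations of $\mathcal R$, these are ring homomorphisms. They fix the reals, the inputs and the variables $t$.

For $w\in\mathcal X$, Lemma A.2 gives $\theta_u(e^w)=e^w\exp(\theta_uw-w+\ell_u(w))$. Composing these identities yields
$$\Theta(e^w)=e^w\exp\Big(\Theta w-w+\sum_u\ell_u(w)\Big).\tag{2}$$

For $y\in F$, let $y_I$ be the component of $\Theta y$ on the blocks $I$. Thus $y_\emptyset=y$. Write $\operatorname{top}(y)=y_{[r]}$. Scores are polynomials in the inputs, so $\Theta$ fixes them, and (2) gives
$$\operatorname{top}(z_{ij})=z_{ij}\prod_u\ell_u(s_{ij}).\tag{3}$$

**Step 2: The values passed between segments.** For each $a\in[k]$, apply reverse differentiation to the output $g_{1a}$. The adjoint of a node $v$ is
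$$\lambda^a_v=\mathbf 1[v\text{ is the output node of }g_{1a}]+\sum_{v'\text{ uses }v}\lambda^a_{v'}\frac{\partial v'}{\partial v}.$$
Here $\partial v'/\partial v$ is the derivative of a single instruction. It is a rational function of that instruction's operands and result.

For an import $v$ of $\tau$, let $\lambda^a_{v,\tau}$ be the part of the sum with $v'$ in $\tau$. No saved word depends on $\mathrm dO$, so the chain rule and (1) give
$$\lambda^a_{\mathrm dO_{ic}}=(A_1)_{i1}\,C_i[a,c].\tag{4}$$

Let $\mathcal M\subset F$ consist of all imports, all $\lambda^a_{v,\tau}$, all $l_i$, and all $m_{ia}:=\sum_jz_{ij}K_{ja}$ with $a\le k$. Then
$$|\mathcal M|\le(k+1)(2Mh+n)\le10kT.$$
Let $J$ be the ideal of $\mathcal R$ generated by the $y_I$ with $y\in\mathcal M$ and $\emptyset\ne I\ne[r]$. Every form in $J$ that is multilinear in all $r$ blocks is a sum of at most $10k2^rT$ split products.

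Let $J'$ be $J$ plus the $F$-span of $\operatorname{top}(\sigma)$ over the $S'$ loaded saved words $\sigma$. Every variable annihilates top components, so $J'$ is also an ideal. Both ideals are homogeneous for the decomposition by $I$.

**Step 3: The top components of the covariances lie in $J'$.** Let $\mathcal R_u$ be the subalgebra of elements that do not involve block $u$. Define
$$F_*=\{y\in F:\Theta y-y\in J'\},\qquad F_u=\{y\in F:\Theta y\in\mathcal R_u+J'\}.$$
These are subfields of $F$, because $(1+\xi)^{-1}$ is a polynomial in $\xi$ when $\xi$ is nilpotent. Clearly $F_*\subseteq F_u$. We also have
$$\mathcal M\cap F_u\subseteq F_*.\tag{5}$$
Indeed, $y\in F_u$ forces $\operatorname{top}(y)\in J'$ by homogeneity, and $y\in\mathcal M$ puts all other nonconstant components in $J$.

We first go forward through the segments. We claim that all imports lie in $F_*$, and that all nodes computed in a segment of color $u$ lie in $F_u$.

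Inputs lie in $F_*$ because $\Theta$ fixes them. Imported saved words lie in $F_*$ by the definition of $J'$. Imports computed in earlier segments lie in $F_*$ by induction and (5).

Within a segment of color $u$, the field operations preserve $F_u$. Each exponent $w$ of the segment has $\ell_u(w)=0$. By (2), $w\in F_u$ then implies $e^w\in F_u$, which handles $\exp$ instructions. For $\log$ instructions, rewrite (2) as
$$\Theta w=w+\log\big(\Theta(e^w)/e^w\big)-\sum_{u'\ne u}\ell_{u'}(w).$$
This shows that $e^w\in F_u$ implies $w\in F_u$, and proves the claim.

We next go backward through the segments and show that every $\lambda^a_{v,\tau}$ lies in $F_*$. Let $\tau$ have color $u$. By the forward claim, the derivatives of its instructions lie in $F_u$. By induction, the adjoint contributions from later segments lie in $F_*$. Processing $\tau$ in reverse order shows that the adjoints of its nodes, and all $\lambda^a_{v,\tau}$, lie in $F_u$. Now (5) puts the latter in $F_*$.

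The adjoint in (4) is a sum of such contributions, so $C_i[a,c]\in F_*$ for $a\le k$. In particular $\operatorname{top}(C_i[a,c])\in J'$. Since $\dim_F(J'/J)\le S'$, the space
$$\mathcal K=\Big\{\beta\in F^{n\times k\times d}:\ \sum_{i,a,c}\beta_{iac}\operatorname{top}(C_i[a,c])\in J\Big\}$$
has dimension at least $knd-S'$.

**Step 4: Modulo $J$, these components are diagonal.** Write
$$C_i[a,c]=\frac{y}{l_i}-\frac{m_{ia}\,y'}{l_i^2},\qquad y=\sum_jz_{ij}K_{ja}V_{jc},\qquad y'=\sum_jz_{ij}V_{jc}.$$
Modulo $J$, the elements $\Theta l_i$ and $\Theta m_{ia}$ have only a constant and a top component. The expression is linear in $(y,y')$. So, modulo $J$, its top component is obtained from those of $y,y',l_i,m_{ia}$ by the first-order product and quotient rules. Using (3), we get
$$\operatorname{top}(C_i[a,c])\equiv\sum_jf_{ij}\Big[(K_{ja}-\mu_{ia})(V_{jc}-O_{ic})-C_i[a,c]\Big]\prod_u\ell_u(s_{ij})\pmod J.$$
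Consequently, for every $\beta\in\mathcal K$,
$$\sum_{i,j}f_{ij}\,\varphi_i(K_j,V_j)\prod_u\ell_u(s_{ij})\ \in\ J,\tag{6}$$
where $\varphi_i$ is the polynomial over $F$ given by
$$\varphi_i(\xi,\eta)=\sum_{a\le k}\sum_{c\le d}\beta_{iac}\big[(\xi_a-\mu_{ia})(\eta_c-O_{ic})-C_i[a,c]\big].$$

**Step 5: Many diagonal entries are nonzero.** Each block $\beta_i$ has $kd$ coordinates. So at least $n-S'/(kd)$ blocks are not identically zero on $\mathcal K$. Since $F$ is infinite, a single $\beta\in\mathcal K$ is nonzero in all of them. Fix this $\beta$.

If $\beta_i\ne0$, then $\varphi_i$ is a nonzero combination of the $b=(k+1)(d+1)$ monomials $1,\xi_a,\eta_c,\xi_a\eta_c$. Note that $b\le4kd\le n/2$.

Evaluate these monomials at any $b$ of the points $(K_j,V_j)$. The determinant of the resulting matrix is a nonzero real polynomial in the entries of $K$ and $V$, since different permutations contribute different monomials. Those entries are algebraically independent over $\mathbb R$, so the determinant is nonzero in $F$. Hence $\varphi_i(K_j,V_j)=0$ for fewer than $b$ indices $j$.

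Thus (6) has at least $(n-S'/(kd))\,n/2$ nonzero coefficients. By Step 2 it is a sum of at most $10k2^rT$ split products. Lemma A.3 gives the stated inequality. ∎

### D.3 Two Colors Suffice for Aligned Programs

**Lemma D.2.** *The segments of an aligned program have a two-coloring with $\delta_1+\delta_2\le12T+72TM/d^2$.*

*Proof.* Freeze the inputs as in Definition 3.2, and regard each $w\in\Lambda$ as an analytic function on the whole $(Q,K)$-space. Let $\Gamma_a(w)_{ij}$ be its Taylor coefficient of $Q_{ia}K_{ja}$ at $0$. The map $\Gamma_a$ is linear. It is injective on $\mathcal S$, because it sends the scores to the matrix units.

By alignment, the bilinear part of $w$ is
$$\widehat w:=\lim_{\eta\to0}\frac{w(\eta Q,\eta K)-w(\eta Q,0)-w(0,\eta K)+w(0,0)}{\eta^2}=\sum_aQ_{*a}^\top\Gamma_a(w)K_{*a},$$
where $Q_{*a},K_{*a}$ are the $a$-th columns. The gradients converge as well.

Property (G) says that certain analytic minors vanish on an open set, so it holds on the whole $(Q,K)$-space. For fixed $\eta$, the quotients above, with $w\in W_\tau$, therefore have gradient rank at most $6M$. Rank cannot increase in a limit, so $\{\widehat w:w\in W_\tau\}$ has gradient rank at most $6M$ too.

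Lemma A.4 gives numbers $\rho_{\tau,a}\ge0$ with
$$\sum_a\rho_{\tau,a}\le6M,\qquad\dim\Gamma_a(W_\tau)\le6M+\rho_{\tau,a}^2.$$
Averaging over $(a,b)\in[d]^2$, we find a pair with
$$\sum_\tau\rho_{\tau,a}\rho_{\tau,b}\le36hM^2/d^2.$$
Give $\tau$ color 1 if $\rho_{\tau,a}\le\rho_{\tau,b}$, and color 2 otherwise. Injectivity on $\mathcal S$ gives $\delta_1\le\dim\Gamma_a(W^1)$ and $\delta_2\le\dim\Gamma_b(W^2)$. Therefore
$$\delta_1+\delta_2\le\sum_\tau\big(6M+\min\{\rho_{\tau,a},\rho_{\tau,b}\}^2\big)\le6hM+\frac{36hM^2}{d^2}\le12T+\frac{72TM}{d^2}.\qquad∎$$

*Proof of Theorem 4.3.* Section D.1 proves $T\ge nd$ and handles $M>nd$. Otherwise, Lemmas D.1 and D.2 give
$$\Big(1-\frac{\min\{S,T\}}{knd}\Big)\frac{n^2}2\le12T+\frac{72TM}{d^2}+40kT\le72T\Big(k+\frac M{d^2}\Big).\qquad∎$$

## E Unrestricted Programs

We keep the notation of Section D, including the assumption $M\le nd$, but drop alignment.

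**Lemma E.1.** *Let $1\le k\le d$, $n\ge8kd$ and $\min\{S,T\}\le knd/2$. Then*
$$n^2/4\le8TM/d^2+14k\,2^{2T/M}\,T\tag{7}$$
*and*
$$n^2/4\le(8M+44k)\,T.\tag{8}$$

*Proof.* Freeze $A_3,X,Y,\mathrm dO$ at a point of $U$ with $X$ invertible.

For (7), give every segment its own color, and take $r=\max\{2,h\}\le2T/M$. The space $\mathcal S\cap W_\tau$ consists of bilinear forms as in Lemma A.4, and every $\Gamma_a$ is injective on it. By (G), its gradient rank is at most $2M$ on an open set, and hence everywhere. Choosing $a$ with $\rho_a\le2M/d$ bounds its dimension by $2M+4M^2/d^2$. So $\sum_u\delta_u\le4T+8TM/d^2$, and Lemma D.1 gives (7).

For (8), take $r=2$ and give every segment color 1, so that $\delta_2=0$. Taking the Hessian at the chosen point is injective on $\mathcal S$. By (H),
$$\delta_1\le h(2M+4M^2)\le4T+8TM.$$
Lemma D.1 gives (8). ∎

*Proof of Theorem 1.3.* The upper bounds are those of Theorems 1.1 and 1.2. For part 1, note that its hypothesis implies $M\ge d^2$. Since $T\ge nd$, it remains to prove the other term of each lower bound.

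*Part 1.* Let $L=\log_2(n/d)$ and $k=\min\{d,2\kappa\}$. The hypothesis on $M$ gives
$$\Phi=n^2d^2/M\le nd\sqrt L,\qquad\Phi/M\le L.$$
If $n/d$ is bounded in terms of $\kappa$, then $\Phi=O(nd)$ and we are done. Otherwise $n\ge8kd$. Suppose $T\le\Phi/64$. Then $2T/M\le L/32$, and (7) gives
$$n^2/4\le n^2/8+\kappa n^2(n/d)^{-31/32}\sqrt L.$$
This is false once $n/d$ is large in terms of $\kappa$. Hence $T>\Phi/64$.

*Part 2, with $M\le n/d^2$.* We may assume $T\le nd^2/2$. Apply (8) with $k=d$. Since $n\ge8d^3$, we have $8M+44d\le14n/d^2$. Hence $T\ge nd^2/56$.

*Part 2, with $d^2\le\log_2n$.* A program for one cache size is also a program for every larger size, and $\min\{nd^2,\Phi\}=nd^2$ for all $M\le n$. We may therefore assume $n\le M\le nd$, so that $\Phi=n^2d^2/M\le nd^2$.

Suppose $T\le\Phi/64$. Then $T\le nd^2/2$ and $2T/M\le d^2/32\le(\log_2n)/32$. Inequality (7) with $k=d$ gives
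$$n^2/4\le n^2/8+n^{33/32}(\log_2n)^{3/2},$$
which is false for $n$ above an absolute constant. For bounded $n$, the bound $T\ge nd$ suffices. ∎
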